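\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Optimal Noise for Noise-Contrastive Estimation:\\
from Independent Draws to Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-Contrastive Estimation (NCE) fits an energy-based model by classifying data against noise. Chehab, Gramfort and Hyv\"arinen showed that the best noise is the data density times the norm of the preconditioned Fisher score, provided the noise points are independent and far outnumber the data. Such a density would usually have to be sampled by a Markov chain, whose mixing depends on the density chosen. We solve the design problem with this dependence included, for data-augmentation samplers. The class contains independent, Gibbs, Barker and proximal sampling. A concave dual problem gives the least error exactly and supplies one further factor in the optimal density, which is constant for independent draws. For unnormalized models we also find the joint optimum over the noise and the estimating equation at every noise-data ratio. Under Gibbs sampling on $N$ coordinates, the optimal excess error for a scalar parameter is at most $(1+\pi N/\sqrt2)^2$ times that of independent sampling, and we determine the exact worst-case factor. By contrast, the previously optimal noise can lose a factor exponential in $N$. For small Gaussian steps, the optimal noise is governed by an optimal transport problem.
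\end{abstract}

\section{Introduction}

Many self-supervised methods learn by telling observed points from artificial ones. Noise-Contrastive Estimation (NCE) \citep{gutmann2012} is the version with the clearest statistical meaning: the classifier estimates a possibly unnormalized density, so the distribution of the artificial points can be judged by the variance of that estimate.

\citet{chehab2023}, extending \citet{pihlaja2010} and \citet{chehab2022}, used this criterion to optimize the noise. Their main theorem says that, as the noise-data ratio tends to infinity, the best noise density is
\begin{equation}\label{eq:old}
q(x)\;\propto\;p(x)\,|I^{-1}\psi(x)|,
\end{equation}
where $p$ is the data density, $\psi$ the Fisher score and $I$ its second moment. They add two reservations: this noise may be hard to sample, and its advantage over $q=p$ can be small.

The first reservation bears on the theorem itself, which assumes independent noise points. For an energy-based model, \eqref{eq:old} is another unnormalized density, and the usual way to sample it is Markov chain Monte Carlo (MCMC). The noise then has two jobs. It must cover the informative regions, and it must let the chain travel between them. Formula \eqref{eq:old} ignores the second job. It keeps the low-density barriers of the data and creates new ones where the score vanishes.

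In this work we remove the independence assumption and optimize the exact asymptotic error, autocorrelations included. We prove the following.
\begin{itemize}
\item For a data-augmentation sampler, the optimal noise is \eqref{eq:old} divided by $\sqrt{D(x)}$, where $D$ comes from a concave dual problem whose value is the least error (Theorem~\ref{th:limit}). For independent draws $D$ is constant, which recovers the earlier theorem.
\item For unnormalized models, one more term in the dual gives the best noise and estimating equation at every finite noise-data ratio (Theorem~\ref{th:finite}).
\item With the optimal noise, Gibbs sampling on $N$ coordinates costs at most a factor of order $N^2$ over independent sampling, however multimodal the data. For a scalar parameter we find the exact worst case (Theorem~\ref{th:gibbs}). With $q=p$ or with \eqref{eq:old}, the cost can be exponential (Corollary~\ref{cor:cw}).
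\item For small Gaussian steps, the optimal noise approaches the intensity of a minimal transport flow, in any dimension (Theorem~\ref{th:transport}).
\end{itemize}
These are statements about statistical design. Like \eqref{eq:old}, our noise depends on the true parameter, and our budget counts noise points without pricing the evaluation of their density.

Section~\ref{sec:background} sets up the problem and reviews what is known. Section~\ref{sec:walk} solves a simple sampler in closed form. Section~\ref{sec:general} contains the main theorems, which Section~\ref{sec:samplers} applies to two standard samplers. We discuss limitations in Section~\ref{sec:discussion} and conclude in Section~\ref{sec:conclusion}. All proofs are in the appendices.

\section{Background on NCE with Dependent Noise}\label{sec:background}

\subsection{Models and Estimators}

The data are independent draws from a positive density $p=p_{\beta^*}$, $\beta^*\in\R^d$, with respect to a $\sigma$-finite measure on a standard Borel space $\X$. Unmarked expectations are under $p$. The variance of a vector means the trace of its covariance, and $|\cdot|$ is the Euclidean or Frobenius norm. We assume that the score $\psi=\nabla_\beta\log p_\beta|_{\beta^*}$ is square integrable and that $I=\E[\psi\psi^\top]$ is invertible.

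The model is of one of two kinds. If it is \emph{normalized}, then $\E\psi=0$. If it is \emph{unnormalized}, then $\beta=(\theta,c)$ and $p_\beta=\tilde p_\theta e^{-c}$, so the last coordinate of $\psi$ equals $-1$.

We measure the error by $|A(\hat\beta-\beta^*)|^2$ for a fixed $k\times d$ matrix $A$ of rank $k$. The identity gives the parametric error of \citet{chehab2023}, and $A=(I/2)^{1/2}$ gives their non-parametric error. Set
\[
g=AI^{-1}\psi,\qquad m=\E g .
\]
We have $m=0$ for a normalized model, and also for an unnormalized model when $A$ ignores $c$.

A \emph{noise} is any almost everywhere positive probability density $q$. Given $T_d$ data points $x_i$ and $T_n=\nu T_d$ noise points $y_j$, consider the estimating equations
\begin{equation}\label{eq:ee}
\frac1{T_d}\sum_i a(x_i)=\frac1{T_n}\sum_j a(y_j)\frac{p_\beta(y_j)}{q(y_j)} ,
\end{equation}
where $a$ takes values in $\R^d$ and may depend on $\beta$. This form covers all Bregman classification losses \citep{uehara2018,chehab2023}. The original, logistic NCE has $a=w\psi$ at $\beta^*$, with $w=\nu q/(p+\nu q)$.

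\subsection{Sampling the Noise}

Fix a Markov kernel $K$ from $\X$ to an auxiliary standard Borel space. One step of the \emph{data-augmentation sampler} for $q$ \citep{tanner1987} moves from $x$ by drawing $z\sim K(x,\cdot)$, and then drawing the next point from the posterior of $x$ given $z$ under the prior $q$. The kernel $K$ fixes the algorithm, and $q$ remains free. Table~\ref{tab:samplers} gives examples. The noise points are consecutive states of the stationary chain, independent of the data.

\begin{table}[h]
\centering
\caption{Samplers covered by our results.}\label{tab:samplers}
\begin{tabular}{ll}
\toprule
Auxiliary variable $z$ & Sampler\\
\midrule
a constant & independent draws\\
$(i,x_{-i})$ for a uniform coordinate $i$ & random-scan Gibbs\\
the unordered pair $\{x,x'\}$ for a proposal $x'$ & acceptance rule of \citet{barker1965}\\
$x+\sqrt\eta\,\zeta$ for a standard Gaussian $\zeta$ & proximal sampler \citep{lee2021}\\
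\bottomrule
\end{tabular}
\end{table}

For a function $v$ of the auxiliary variable, write
\[
Kv(x)=\E[v(Z)\mid X=x],\qquad \Gamma(v)(x)=\Var(v(Z)\mid X=x).
\]
Neither depends on $q$. Let $pK$ be the law of $Z$ when $X\sim p$. Throughout, we ask that the sampler have some spectral gap when run on the data density.

\begin{assumption}\label{as:gap}
There is $\kappa<\infty$ such that $\Var_{pK}(v)\le\kappa\,\E\Gamma(v)$ for all $v\in L^2(pK)$.
\end{assumption}

This holds for independent draws and for irreducible samplers on a finite space. It holds for the proximal sampler if $p$ satisfies a Poincar\'e inequality (Appendix~\ref{app:transport}). The gap may be arbitrarily small.

\subsection{Measuring the Estimation Error}

Linearizing \eqref{eq:ee} shows that $A\hat\beta$ has the \emph{influence function} $h=A\,\E[a\psi^\top]^{-1}a$. We consider all $h\in L^2(p)^k$ with
\[
\E[h\psi^\top]=A .
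\]
Each of them arises from $a=I^{-1}\psi+A^{+}(h-g)$, where $A^+$ is a right inverse of $A$. Logistic NCE corresponds to
\[
h_{\nu,q}=AI_w^{-1}w\psi,\qquad I_w=\E[w\psi\psi^\top].
\]
For a budget $T=T_d+T_n$, the asymptotic error is
\begin{equation}\label{eq:mse}
\MSE=\frac{1+\nu}{T}\Big(\Var(h)+\frac{V_q(h)}{\nu}\Big),\qquad
V_q(h)=\lim_{t\to\infty}\frac1t\Var\Big(\sum_{j=1}^t\frac{ph}{q}(y_j)\Big),
\end{equation}
with $V_q(h)=\infty$ if $ph/q\notin L^2(q)^k$. For independent draws, this is the criterion of \citet{chehab2023}. For reversible, geometrically ergodic chains and smooth unnormalized models, \citet[Theorem~4]{riou2018} prove the corresponding central limit theorem for the logistic and importance sampling losses. We take the sandwich formula \eqref{eq:mse} as our criterion and do not revisit such regularity conditions.

Every influence function satisfies $\E[(h-g)\cdot g]=0$. Moreover $m=0$ in a normalized model, while $\E h=m$ in an unnormalized one. In both cases $\Var(h)=\Var(g)+\Var(h-g)$, and therefore
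\begin{equation}\label{eq:excess}
\MSE=\frac{\Var(g)}{T_d}+\frac{\Delta_\nu(q,h)}{T_n},\qquad
\Delta_\nu(q,h)=\nu\Var(h-g)+V_q(h).
\end{equation}
The first term is the error of maximum likelihood, which is the Cram\'er--Rao bound when $m=0$. We call $\Delta_\nu$ the \emph{excess error}. For logistic NCE, its all-noise limit is
\[
\Delta_\infty(q)=\liminf_{\nu\to\infty}\Delta_\nu(q,h_{\nu,q}).
\]

\subsection{What Is Known about Minimizing It}

\paragraph{Independent noise}
The logistic loss is optimal for unnormalized models \citep{uehara2018}. Theorems~1--3 of \citet{chehab2023} give the all-noise optimum $q\propto p|g|$ and, for normalized models, the optimal excess error $(\E|g|)^2$.

\paragraph{Markov noise}
\citet{riou2018} derive the error for a given noise and a given chain. They do not optimize the noise.

\paragraph{Importance sampling along a diffusion}
The closest optimization result is due to \citet{chak2023}, who estimate an expectation by reweighting a continuous-time Langevin trajectory. They find the optimal sampling density and prove convexity on the real line. In higher dimension they derive a functional gradient and optimize numerically.

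\section{Theoretical Results for a Nearest-Neighbour Sampler}\label{sec:walk}

The noise enters $V_q$ through the importance weights, the stationary law and the transition kernel. The following identity makes all three dependencies explicit.

\begin{lemma}[Variance due to the noise]\label{lem:var}
For every kernel $K$, noise $q$ and $h\in L^2(p)^k$, with $\bar h=\E h$,
\begin{equation}\label{eq:var}
V_q(h)=\int\frac{p^2|h|^2}{q}-|\bar h|^2+
\sup_{v\ \mathrm{bounded}}\Big\{2\E[h\cdot Kv]-\E_q\big[\tfrac12\Gamma(v)+2\bar h\cdot Kv\big]\Big\}.
\end{equation}
In particular, $V_q(h)$ is convex in $q$.
\end{lemma}

The first two terms are the variance under independent sampling. The supremum is the contribution of the autocorrelations.

In one case it can be evaluated by hand. Take $\X=\{1,\dots,J\}$ and $z=x\pm\frac12$ with equal probabilities. The sampler proposes a neighbour and accepts it by Barker's rule.

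\begin{proposition}[Optimal noise, nearest-neighbour sampler]\label{prop:walk}
Let $m=0$, and define
\[
C(x)=\sum_{y<x}p(y)g(y)+\tfrac12p(x)g(x),\qquad
\omega=\sqrt{p^2|g|^2+8|C|^2}.
\]
Then $V_q(g)=\sum_x\omega(x)^2/q(x)$. Its infimum is $(\sum_x\omega(x))^2$, attained at $q\propto\omega$ when $\omega>0$.
\end{proposition}

The term $p|g|$ is the one in \eqref{eq:old}. The new term $C(x)$ measures the imbalance of the score between the two sides of $x$. It can be large where there are almost no data, because the chain has to cross $x$ to compare those two sides.

\section{Theoretical Results for any Data-Augmentation Sampler}\label{sec:general}

In general, the cumulative sum is replaced by the solution of a dual problem. Its variable is a pair $\xi=(b,v)\in L^2(p)^k\times L^2(pK)^k$, to which we attach
\begin{equation}\label{eq:dualvars}
\begin{aligned}
u&=b+Kv, &\qquad \Psi(v)&=\tfrac12\Gamma(v)+2m\cdot Kv,\\
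\lambda&=\esssup\big(|b|^2+\Psi(v)\big), & D&=\lambda-\Psi(v).
\end{aligned}
\end{equation}
Note that $D\ge|b|^2\ge0$. Let $u^\perp=u-\E[u\psi^\top]I^{-1}\psi$ be the residual of $u$ after regression on the score. For $\gamma\ge0$, define the concave maximization problem
\begin{equation}\label{eq:dual}
\V_\gamma=\sup_\xi\Phi_\gamma(\xi),\qquad
\Phi_\gamma(\xi)=2\E[g\cdot u]-\gamma\,\E|u^\perp|^2-\lambda-|m|^2 .
\end{equation}
It involves the data density, the score and the kernel $K$. The noise and its Markov chain no longer appear.

\subsection{Minimizing the Error in the All-Noise Limit}

Our first main result concerns the original logistic NCE, for normalized and unnormalized models.

\begin{theorem}[Optimal noise, all-noise limit]\label{th:limit}
The supremum $\V_0$ is finite and attained. Let $D$ correspond to a maximizer. Then
\[
\inf_q\Delta_\infty(q)=\inf_qV_q(g)=\V_0,
\]
and every noise satisfies
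\begin{equation}\label{eq:stab0}
\Delta_\infty(q)\;\ge\;V_q(g)\;\ge\;\V_0+\int\frac{\big(p|g|-q\sqrt D\big)^2}{q}.
\end{equation}
Hence $q_j\sqrt D\to p|g|$ in $L^1$ along every minimizing sequence. Almost everywhere on $\{g\ne0\}$ we have $D>0$, and any optimal noise equals
\begin{equation}\label{eq:new}
q^{\mathrm{opt}}(x)=\frac{p(x)\,|g(x)|}{\sqrt{D(x)}} .
\end{equation}
If $\X$ is finite and $g$ has no zero, \eqref{eq:new} is a probability density and is the unique minimizer.
\end{theorem}

For independent draws, $v$ is constant and cancels from \eqref{eq:dual}. A maximizer is $b=(\E|g|)\,g/|g|$, so $D=(\E|g|)^2$ and $\V_0=(\E|g|)^2-|m|^2$. The integral in \eqref{eq:stab0} becomes $(\E|g|)^2$ times the $\chi^2$ divergence between $p|g|/\E|g|$ and $q$. These are the density, the value and the divergence found by \citet{chehab2023}.

For other samplers, the new factor is easiest to read when $m=0$, where $D=\lambda-\frac12\Gamma(v)$. The function $v$ describes the slow motion of the chain that matters for estimation. Noise is added where one step changes $v$ the most, that is, at the bottlenecks of this motion.

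We do not claim that an optimal density always exists. If \eqref{eq:new} has total mass below one, a minimizing sequence moves the remaining mass into $\{D<\epsilon\}$ for every $\epsilon>0$. The proof shows that a minimizing sequence is always obtained by minimizing the convex function $V_q(g)$ under the constraint $\epsilon\le q/p\le1/\epsilon$ and letting $\epsilon\to0$.

\subsection{Minimizing the Error at a Finite Noise-Data Ratio}

At a finite ratio, it can pay to accept more variance from the data in exchange for an influence function that the chain averages faster. We therefore optimize the estimating equation together with the noise.

\begin{theorem}[Optimal noise and estimator, any ratio]\label{th:finite}
Let the model be unnormalized and let $0<\nu<\infty$. The supremum $\V_{1/\nu}$ is attained. Let $u$ and $D$ correspond to a maximizer, and put $h^*=g-u^\perp/\nu$. Then
\[
\inf_{q,h}\MSE=\frac{1+\nu}{T}\Big(\Var(g)+\frac{\V_{1/\nu}}{\nu}\Big),
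\]
and every noise $q$ and influence function $h$ satisfy
\begin{equation}\label{eq:stab}
\Delta_\nu(q,h)\;\ge\;\V_{1/\nu}+\nu\,\E|h-h^*|^2+\int\frac{\big(p|h|-q\sqrt D\big)^2}{q}.
\end{equation}
Along every minimizing sequence, $h_j\to h^*$ in $L^2(p)$ and $q_j\sqrt D\to p|h^*|$ in $L^1$.

Furthermore, $\V_0-O(1/\nu)\le\V_{1/\nu}\le\V_0$, and
\begin{equation}\label{eq:exchange}
\lim_{\nu\to\infty}\ \inf_q\Delta_\nu(q,h_{\nu,q})=\V_0 .
\end{equation}
\end{theorem}

The last statement strengthens Theorem~\ref{th:limit} for unnormalized models. The limiting value $\V_0$ cannot be improved by letting the noise vary with $\nu$, nor by changing the classification loss.

\section{Results for Two Standard Samplers}\label{sec:samplers}

How much is lost by sampling with a Markov chain, and how much does the correction to \eqref{eq:old} recover? In this section $m=0$, so the benchmark for independent draws is $(\E|g|)^2$.

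\subsection{Gibbs Sampling}

Let $\X$ be a product of $N\ge2$ spaces with a product reference measure, and update one uniformly chosen coordinate per step. Define
\[
\ell_N=\sum_{j=1}^{N-1}\frac{N}{\sqrt{j(N-j)}} .
\]
Comparison with $\int_0^N(t(N-t))^{-1/2}dt=\pi$ gives $\ell_N\le\pi N$ and $\ell_N/N\to\pi$.

We also define an explicit \emph{crossover} density $q_\times$. Draw two independent data points. Draw $j\in\{1,\dots,N-1\}$ with probability proportional to $(j(N-j))^{-1/2}$. Then replace $j$ uniformly chosen coordinates of the first point by those of the second.

\begin{theorem}[Exact worst-case cost of Gibbs sampling]\label{th:gibbs}
For every model,
\begin{equation}\label{eq:price}
1\;\le\;\frac{\V_0}{(\E|g|)^2}\;\le\;\Big(1+\ell_N\sqrt{\frac{k}{k+1}}\Big)^2 .
\end{equation}
For $k=1$ and every $N\ge2$, an exponential family on $\{0,1\}^N$ attains the upper bound.

For every unnormalized model and every $\nu$, logistic NCE with noise $(p+q_\times)/2$ satisfies
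\begin{equation}\label{eq:crossover}
\MSE\le\Big(1+\frac2\nu\Big)\Big(1+\frac{2\ell_N^2}{\nu}\Big)\frac{\Var(g)}{T_d}.
\end{equation}
\end{theorem}

These bounds do not involve the mixing time of the sampler on the data. No such bound holds for the data density or for \eqref{eq:old}, as a low-temperature Curie--Weiss model shows.

\begin{corollary}[Exponential gain]\label{cor:cw}
Let $N\ge3$ be odd, $\X=\{-1,1\}^N$, $M=\sum_ix_i$ and $p\propto\exp(M^2/N)$. Estimate $\theta$ at $\theta^*=0$ in the following unnormalized models, with Gibbs-sampled noise.
\begin{enumerate}
\item[(a)] Let $\tilde p_\theta=p\,e^{\theta M}$. Both $q=p$ and $q\propto p|g|$ satisfy
\[
\frac{\Delta_\infty(q)}{\V_0}\ge\frac{(e/2)^N}{(1+\pi N/\sqrt2)^2}.
\]
\item[(b)] Let $\tilde p_\theta=p\,e^{\theta\sign M}$. If $q/p$ is any function of the score, then $T\cdot\MSE\ge\frac12(e/2)^N$ for every $\nu$ and every influence function. Logistic NCE with $\nu=1$ and noise $(p+q_\times)/2$ has $T\cdot\MSE\le6+12\pi^2N^2$.
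\end{enumerate}
\end{corollary}

\subsection{Small Gaussian Steps}

Let $\X=\R^N$ and $z=x+\sqrt\eta\,\zeta$. A \emph{flow} for $\mu\in L^1(\R^N;\R^k)$ is a finite $\R^{k\times N}$-valued measure $F$ such that
\begin{equation}\label{eq:flow}
\int\nabla\phi:dF=\int\phi\cdot\mu\qquad\text{for all }\phi\in C_c^\infty(\R^N;\R^k).
\end{equation}
Let $W$ be the infimum of the total mass $|F|(\R^N)$ over flows for $pg$.

\begin{theorem}[Optimal noise, small-step limit]\label{th:transport}
Suppose that $p$ has finite second moments and satisfies a Poincar\'e inequality. Then $0<W<\infty$ and, for every $\eta>0$,
\[
\Big|\sqrt{\eta\V_0/2}-W\Big|\le\sqrt{N\eta}\;\E|g| .
\]
Suppose that noises $q_\eta$ satisfy $\Delta_\infty(q_\eta)/\V_0\to1$ as $\eta\to0$. Then every sequence $\eta\to0$ has a subsequence along which $q_\eta$ converges weakly to $|F|/W$, for a flow $F$ of minimal mass.
\end{theorem}

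For $k=1$, finding a minimal flow is Beckmann's problem \citep[Chapter~4]{santambrogio2015}. Its value is the Wasserstein-1 distance between the positive and negative parts of $pg$. The associated transport density spreads mass along the segments of an optimal matching. It thus interpolates between data points of positive and negative score.

For $N=1$ the flow is unique, and the limiting noise is proportional to $|\int_{-\infty}^xpg|$. This agrees with the one-dimensional Langevin optimum of \citet{chak2023}. Even for a Gaussian mean, it reverses the ranking obtained with independent draws.

\begin{corollary}[Gaussian mean]\label{cor:gauss}
Estimate the mean of a standard Gaussian on $\R$, so that $g(x)=x$. As $\eta\to0$, the ratio $\Delta_\infty(q)/\V_0$ tends to $1$ for $q=p$, and to infinity for $q\propto p|g|$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Limitations}

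\paragraph{Cost of a step}
Theorem~\ref{th:gibbs} bounds a number of Gibbs steps from stationarity. It does not provide a polynomial-time learning algorithm, since $q_\times$ involves marginals of $p$ that may be intractable.

\paragraph{Other losses and samplers}
At finite $\nu$, Theorem~\ref{th:finite} is exact over the estimating equations \eqref{eq:ee}. For the logistic loss alone it gives a lower bound, which we show to be sharp only as $\nu\to\infty$. We do not treat the Metropolis acceptance rule or non-reversible chains.

\subsection{Further Related Work}

\paragraph{Variance formulae and convex design}
Lemma~\ref{lem:var} combines the variational description of asymptotic variance \citep{kipnis1986} with the factorization of a data-augmentation kernel into two conditional expectations \citep{liu1994}. Our observation is that, when written on the auxiliary space, the expression inside the supremum is affine in $q$. The resulting duality is in the tradition of the equivalence theorem of \citet{kiefer1960} and of conductance optimization on graphs \citep{ghosh2008}. The link between optimal conductivities and transport densities is due to \citet{bouchitte2001}.

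\paragraph{Reweighted ensembles}
Changing the target of a chain to remove barriers is a long-standing idea. \citet{trebst2004} tune a reweighting of the energy to speed up round trips, and \citet{zhou2025} analyses tempered targets. Our optimization is over all densities. The proof of Theorem~\ref{th:gibbs} uses randomized paths in the manner of \citet{sinclair1992}, with the stationary law chosen to fit the paths.

\section{Conclusion}\label{sec:conclusion}

We determined the least asymptotic error of NCE, and characterized the noise that approaches it, when the noise comes from a data-augmentation sampler. The score reweighting of \citet{chehab2023} is the special case of independent draws. In general it must be combined with a factor that supplies mass at the bottlenecks of the chain. Including this factor can reduce the error from exponential to quadratic in the dimension.

\appendix

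\section{Computing the Variance due to the Noise}

\subsection{Proof of Lemma~\ref{lem:var}}

Both sides of \eqref{eq:var} are sums over coordinates, so take $k=1$. The supremum is nonnegative, so both sides are infinite if $ph/q\notin L^2(q)$. Otherwise put $f=ph/q-\bar h$, which is centred under $q$.

View $K$ as a contraction from $L^2(qK)$ to $L^2(q)$. Its adjoint $K^*$ is the posterior expectation, and the transition operator of the chain is $KK^*$. Put $r=K^*f$ and $Q=K^*K$, so that $0\le Q\le1$. The autocovariance at lag $t\ge1$ is $\langle r,Q^{t-1}r\rangle\ge0$. Let $\sigma$ be the spectral measure of $Q$ at $r$. By monotone convergence, the limit in \eqref{eq:mse} exists and equals
\[
\|f\|^2+2\int_{[0,1]}\frac{d\sigma(s)}{1-s}
=\|f\|^2+\sup_{v\in L^2(qK)}\Big\{2\langle r,v\rangle-\tfrac12\langle v,(1-Q)v\rangle\Big\}.
\]
In this equality, Cauchy--Schwarz bounds the supremum from above. The choice $v=2(1+\epsilon-Q)^{-1}r$ with $\epsilon\downarrow0$ gives the matching lower bound, also when the integral is infinite.

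Finally,
\[
\|f\|^2=\int \frac{p^2h^2}{q}-\bar h^2,\qquad
\langle r,v\rangle=\E[hKv]-\bar h\,\E_q[Kv],\qquad
\langle v,(1-Q)v\rangle=\E_q\Gamma(v),
\]
and bounded functions are dense in $L^2(qK)$. \qed

\subsection{Proof of Proposition~\ref{prop:walk}}

The increments $\delta(x)=v(x+\frac12)-v(x-\frac12)$, $1\le x\le J$, can be chosen freely. We have
\[
\Gamma(v)=\tfrac14|\delta|^2,\qquad Kv(x)=v(\tfrac12)+\sum_{y<x}\delta(y)+\tfrac12\delta(x).
\]
Since $\E g=0$, exchanging sums gives $\E[g\cdot Kv]=-\sum_xC(x)\cdot\delta(x)$. The supremum in \eqref{eq:var} is therefore
\[
\sup_\delta\sum_x\Big(-2C\cdot\delta-\frac{q|\delta|^2}{8}\Big)=\sum_x\frac{8|C|^2}{q}.
\]
Cauchy--Schwarz gives the minimization over $q$. \qed

\section{Finding the Optimal Noise}

We prove Theorems~\ref{th:limit} and~\ref{th:finite} in four steps:
\begin{enumerate}
\item solve a minimax problem over noises comparable to $p$;
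\item identify its value with an excess error;
\item extend the lower bound to all noises;
\item take the all-noise limit of the logistic loss.
\end{enumerate}
Throughout, $\gamma>0$ is used only for unnormalized models, and then $\nu=1/\gamma$. Norms $\|\cdot\|$ are those of $L^2(p)$ or $L^2(pK)$.

\subsection{The minimax problem}

For $0<\epsilon\le1$, let $\Q_\epsilon$ be the set of noises with $\epsilon\le q/p\le1/\epsilon$, and let $\Q=\bigcup_\epsilon\Q_\epsilon$. For $q\in\Q$ define
\[
\Lag_\gamma(q,\xi)=2\E[g\cdot u]-\gamma\|u^\perp\|^2-\E_q\big[|b|^2+\Psi(v)\big]-|m|^2 .
\]
Adding a constant to $v$ changes neither $\Lag_\gamma$, $\Phi_\gamma$ nor $D$. For $\gamma>0$ this uses that constants lie in the span of the score. We therefore restrict $\xi$ to the Hilbert space $H$ of pairs with $\E_{pK}v=0$.

On $H$, Assumption~\ref{as:gap} gives, for $q\in\Q_\epsilon$,
\begin{equation}\label{eq:coercive}
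\E_q\big[|b|^2+\Psi(v)\big]\ge\epsilon\|b\|^2+\frac{\epsilon}{2\kappa}\|v\|^2-\frac{2|m|}{\epsilon}\|v\| .
\end{equation}
Thus $\Lag_\gamma(q,\cdot)$ is a continuous concave quadratic with bounded superlevel sets. In particular it has a maximizer.

The function $\Lambda=|b|^2+\Psi(v)$ is in $L^1(p)$, and $\sup_{q\in\Q}\E_q\Lambda=\esssup\Lambda$. To see this, take $q=\delta p+(1-\delta)\,p(\cdot\mid\Lambda>t)$ with $t<\esssup\Lambda$ and let $\delta\downarrow0$. Hence
\begin{equation}\label{eq:infL}
\Phi_\gamma(\xi)=\inf_{q\in\Q}\Lag_\gamma(q,\xi).
\end{equation}

We use the minimax theorem of \citet{sion1958}. It allows one to exchange a minimum over a compact convex set with a supremum over a convex set, for a function that is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. The ratios $q/p$ with $q\in\Q_\epsilon$ form a weak-$*$ compact convex subset of $L^\infty(p)$, on which $\Lag_\gamma(\cdot,\xi)$ is affine and continuous. Writing $G_\epsilon(\xi)=\min_{q\in\Q_\epsilon}\Lag_\gamma(q,\xi)$, we get
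\[
s_\epsilon:=\min_{q\in\Q_\epsilon}\max_{\xi\in H}\Lag_\gamma(q,\xi)=\sup_{\xi\in H}G_\epsilon(\xi).
\]
As $\epsilon\downarrow0$, $s_\epsilon$ decreases to a finite limit $s\ge-|m|^2$.

The sets $\{G_\epsilon\ge s-\epsilon\}$ are nonempty, closed and convex, and they shrink as $\epsilon\downarrow0$. They are bounded because $G_\epsilon\le\Lag_\gamma(p,\cdot)$. By weak compactness they have a common point $\xi^*$. Equation \eqref{eq:infL} gives $\Phi_\gamma(\xi^*)\ge s$, and also $\Phi_\gamma\le s_\epsilon$ everywhere for each $\epsilon$. We conclude that
\begin{equation}\label{eq:minimax}
\V_\gamma=\Phi_\gamma(\xi^*)=\inf_{q\in\Q}\max_{\xi\in H}\Lag_\gamma(q,\xi).
\end{equation}

\subsection{The value is an excess error}

Let $q\in\Q$ and $\E h=m$. We have $\int p^2|h|^2/q=\max_b\{2\E[h\cdot b]-\E_q|b|^2\}$. Lemma~\ref{lem:var} and the density of bounded functions then give
\begin{equation}\label{eq:Vquad}
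V_q(h)=\max_{\xi\in H}\Big\{2\E[h\cdot u]-\E_q\big[|b|^2+\Psi(v)\big]\Big\}-|m|^2 .
\end{equation}
In particular $V_q(g)=\max_\xi\Lag_0(q,\xi)$.

For $\gamma>0$, let $\xi_q$ maximize $\Lag_\gamma(q,\cdot)$ and put $h_q=g-\gamma u_q^\perp$. This is an influence function, since $u_q^\perp$ is orthogonal to the score. With $h=h_q$, the concave quadratic in \eqref{eq:Vquad} has the same derivative at $\xi_q$ as $\Lag_\gamma(q,\cdot)$, namely zero. It is therefore maximized at $\xi_q$, and
\[
V_q(h_q)=\Lag_\gamma(q,\xi_q)-\gamma\|u_q^\perp\|^2 .
\]
Since $\nu\Var(h_q-g)=\gamma\|u_q^\perp\|^2$, this says that $\Delta_\nu(q,h_q)=\Lag_\gamma(q,\xi_q)$. By \eqref{eq:minimax},
\begin{equation}\label{eq:upper}
\inf_{q\in\Q}V_q(g)=\V_0,\qquad \inf_{q\in\Q}\Delta_\nu(q,h_q)=\V_{1/\nu}.
\end{equation}

\subsection{A lower bound for every noise}

The dual maximizer need not be bounded, and a general noise need not be comparable to $p$. The next lemma justifies using the maximizer in \eqref{eq:var} nevertheless.

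\begin{lemma}[Truncation]\label{lem:trunc}
Let $h\in L^2(p)^k$ have mean $m$. Let $v\in L^2(pK)^k$ satisfy $\Psi(v)\le\lambda<\infty$ almost everywhere. For every noise $q$, the supremum in \eqref{eq:var} is at least $2\E[h\cdot Kv]-\E_q\Psi(v)$, which may be $+\infty$.
\end{lemma}

\begin{proof}
Rotate coordinates so that $m=(|m|,0,\dots,0)$. Clip $v_2,\dots,v_k$ to $[-\rho,\rho]$, and clip $v_1$ from above at $\rho$. This increases neither $\Gamma(v)$ nor $Kv_1$, so it does not increase $\Psi(v)$. The clipped functions converge to $v$ in $L^2(pK)$ as $\rho\to\infty$. It is therefore enough to treat a function $v$ that has already been clipped in this way.

Put $y=\rho-v_1\ge0$ and $y_L=\min(y,L)$. Let $v^L$ be $v$ with first coordinate replaced by $\rho-y_L$. This function is bounded.

Fix $x$ with $0<Ky(x)$ and $K(y^2)(x)<\infty$, and put $t=Ky_L(x)/Ky(x)\in(0,1]$. Considering separately $y\le L/t$ and $y\ge L/t$ shows that
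\[
(y_L-ty)(y_L+ty-2L)\le0 .
\]
The first factor has mean zero under $K(x,\cdot)$. Integrating gives $K(y_L^2)\le t^2K(y^2)$ at $x$, so $\Gamma(y_L)\le t^2\Gamma(y)\le t\,\Gamma(y)$ there. If $Ky(x)=0$, the same holds with $t=1$.

Let $B=2|m|\rho+\frac12\sum_{j\ge2}\Gamma(v_j)$, a bounded nonnegative function. Then
\[
\Psi(v^L)=\tfrac12\Gamma(y_L)-2|m|Ky_L+B\le t\big(\Psi(v)-B\big)+B\le|\lambda|+\sup B .
\]
Also $\Psi(v^L)\to\Psi(v)$ almost everywhere as $L\to\infty$. The reverse Fatou lemma gives $\limsup_L\E_q\Psi(v^L)\le\E_q\Psi(v)$. Since $\E[h\cdot Kv^L]\to\E[h\cdot Kv]$, the claim follows.
\end{proof}

Now take a maximizer of $\Phi_\gamma$. It has $\lambda<\infty$. Insert $-\Psi(v)=D-\lambda$ in Lemma~\ref{lem:trunc}, and use the pointwise relations
\[
\frac{p^2|h|^2}{q}+qD=\frac{(p|h|-q\sqrt D)^2}{q}+2p|h|\sqrt D,\qquad |h|\sqrt D\ge h\cdot b .
\]
For every noise $q$ and every $h$ of mean $m$, we obtain
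\begin{equation}\label{eq:key}
V_q(h)\ge2\E[h\cdot u]-\lambda-|m|^2+\int\frac{(p|h|-q\sqrt D)^2}{q}.
\end{equation}
With $\gamma=0$ and $h=g$, this is the second inequality in \eqref{eq:stab0}.

For $\gamma>0$ and an influence function $h$, the difference $\delta=h-g$ is centred and orthogonal to the score. Hence
\[
\nu\|\delta\|^2+2\E[\delta\cdot u]=\nu\|\delta+\gamma u^\perp\|^2-\gamma\|u^\perp\|^2 .
\]
Adding $\nu\|\delta\|^2$ to both sides of \eqref{eq:key} proves \eqref{eq:stab}.

\subsection{The logistic loss, and completion of the proofs}

Fix any noise $q$. As $\nu\to\infty$ we have $w\uparrow1$ and $I_w\to I$, so $h_{\nu,q}\to g$ almost everywhere and in $L^2(p)$. Fatou's lemma applies to the first term of \eqref{eq:var}. The second term, and each expression inside the supremum, is continuous in $h$. Therefore $\Delta_\infty(q)\ge V_q(g)$, which completes \eqref{eq:stab0}.

Now let $q\in\Q_\epsilon$. Then $0\le1-w\le1/(\nu\epsilon)$, so $\|h_{\nu,q}-g\|=O(1/\nu)$. Centring $v$ in \eqref{eq:var} and using Assumption~\ref{as:gap} gives, for every $h\in L^2(p)^k$,
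\[
V_q(h)\le\frac{\|h\|^2}{\epsilon}+\sup_{t\ge0}\Big\{2\Big(1+\frac1\epsilon\Big)\|h\|\,t-\frac{\epsilon t^2}{2\kappa}\Big\}=C_{\epsilon,\kappa}\|h\|^2 .
\]
By its definition $\sqrt{V_q}$ is a seminorm, and this bound makes it continuous. Hence
\begin{equation}\label{eq:loglimit}
\lim_{\nu\to\infty}\Delta_\nu(q,h_{\nu,q})=V_q(g)\qquad\text{for }q\in\Q .
\end{equation}

\paragraph{Proof of Theorem~\ref{th:limit}}
Attainment in the dual is \eqref{eq:minimax}. The values of the two infima follow from \eqref{eq:stab0}, \eqref{eq:upper} and \eqref{eq:loglimit}. The $L^1$ convergence follows from $(\int|f|)^2\le\int f^2/q$, and it forces $g=0$ almost everywhere on $\{D=0\}$. An optimal noise makes the integral in \eqref{eq:stab0} vanish, which gives \eqref{eq:new}.

If $\X$ is finite and $g$ has no zero, a minimizing sequence converges to \eqref{eq:new}, which is therefore a density in $\Q$. By \eqref{eq:var}, $V_q(g)$ is lower semicontinuous in $q$. Together with \eqref{eq:loglimit}, this shows that the limit is a minimizer. \qed

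\paragraph{Proof of Theorem~\ref{th:finite}}
Attainment in the dual is again \eqref{eq:minimax}. The optimal value and the convergence of minimizing sequences follow from \eqref{eq:stab} and \eqref{eq:upper}. If $u_0$ corresponds to a maximizer of $\Phi_0$, then \eqref{eq:dual} gives
\[
\V_0-\|u_0^\perp\|^2/\nu\le\V_{1/\nu}\le\V_0 .
\]
The infimum in \eqref{eq:exchange} is at least $\V_{1/\nu}$. Its limit superior is at most $\V_0$ by \eqref{eq:loglimit} and \eqref{eq:upper}. \qed

\section{Bounding the Cost of Gibbs Sampling}

\subsection{A path inequality}

For $x,x'\in\X$ and $S\subseteq\{1,\dots,N\}$, let $x^S$ agree with $x'$ on $S$ and with $x$ elsewhere. Write $\E_j$ for the average over sets $S$ of size $j$. We claim that
\begin{equation}\label{eq:path}
|Kv(x')-Kv(x)|\le\sum_{j=1}^{N-1}\frac{N}{\sqrt{j(N-j)}}\;\E_j\sqrt{\Gamma(v)(x^S)} .
\end{equation}

Put $\delta_i(x)=v(i,x_{-i})-Kv(x)$. Then $\sum_i\delta_i=0$ and $\sum_i|\delta_i|^2=N\Gamma(v)$. For $i\notin S$, the points $x^S$ and $x^{S\cup\{i\}}$ agree outside coordinate $i$, so
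\[
Kv(x^{S\cup\{i\}})-Kv(x^S)=\delta_i(x^S)-\delta_i(x^{S\cup\{i\}}).
\]
Sum this identity along a uniformly random ordering of the coordinates, and average over the ordering. The terms at $|S|=0$ and $|S|=N$ vanish because $\sum_i\delta_i=0$. What remains is
\[
Kv(x')-Kv(x)=\sum_{j=1}^{N-1}\E_j\Big[\frac1{N-j}\sum_{i\notin S}\delta_i(x^S)-\frac1j\sum_{i\in S}\delta_i(x^S)\Big].
\]
The squared coefficients inside the bracket sum to $N/(j(N-j))$. Cauchy--Schwarz proves \eqref{eq:path}.

\subsection{Proof of Theorem~\ref{th:gibbs}}

\paragraph{The two bounds}
The lower bound in \eqref{eq:price} follows from $V_q(g)\ge\int p^2|g|^2/q\ge(\E|g|)^2$.

For the upper bound, take any $\xi$ with $\lambda<\infty$. Since $m=0$, we have $|b|\le\sqrt\lambda$ and $\Gamma(v)\le2\lambda$ almost everywhere. For almost every pair $(x,x')$ the latter bound holds at all the points $x^S$. By \eqref{eq:path}, the essential range of $Kv$ has diameter at most $\ell_N\sqrt{2\lambda}$.

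The theorem of \citet{jung1901} states that a subset of $\R^k$ of diameter $L$ lies in a closed ball of radius $L\sqrt{k/(2k+2)}$. As $\E g=0$, we may subtract the centre of this ball from $Kv$, and obtain
\[
\E[g\cdot u]\le\sqrt\lambda\,\Big(1+\ell_N\sqrt{\frac k{k+1}}\Big)\E|g| .
\]
Insert this in $\Phi_0$ and maximize over $\lambda\ge0$.

\paragraph{Sharpness}
On $\{0,1\}^N$, let $b$ equal $1$ at the all-ones point, $-1$ at the all-zeros point, and $0$ elsewhere. Take $\tilde p_\theta=e^{\theta b}$ with $\theta^*=0$, and estimate $\theta$. Then $g$ is a positive multiple of $b$.

Let $v(i,x_{-i})=c_r$, where $r$ is the number of ones in $x_{-i}$, $c_0=0$, and
\[
c_j-c_{j-1}=\frac{\sqrt2\,N}{\sqrt{j(N-j)}}\qquad(1\le j\le N-1).
\]
At a point with $j$ ones, $0<j<N$, we have $\Gamma(v)=j(N-j)(c_j-c_{j-1})^2/N^2=2$. At the two remaining points $\Gamma(v)=0$, and the two values of $Kv$ differ by $c_{N-1}-c_0=\sqrt2\,\ell_N$.

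Thus $\xi=(b,v)$ has $\lambda=1$ and $\E[gu]=(1+\ell_N/\sqrt2)\,\E|g|$. Optimizing over scalar multiples of $\xi$ gives $\V_0\ge(1+\ell_N/\sqrt2)^2(\E|g|)^2$.

\paragraph{The crossover noise}
Let $q=(p+q_\times)/2$. Apply \eqref{eq:path} to two independent data points $X,X'$ and use Jensen's inequality:
\[
\Var(Kv)=\tfrac12\E|Kv(X')-Kv(X)|^2\le\tfrac12\ell_N^2\,\E_{q_\times}\Gamma(v)\le\ell_N^2\,\E_q\Gamma(v).
\]
The function $h=h_{\nu,q}$ has mean $m=0$. The supremum in \eqref{eq:var} is therefore at most
\[
\sup_{t\ge0}\{2\ell_N\|h\|t-t^2/2\}=2\ell_N^2\|h\|^2 .
\]
Since $q\ge p/2$, we have $w\ge(1+2/\nu)^{-1}$, and so
\[
\|h\|^2+\frac1\nu\int\frac{p^2|h|^2}{q}=\E\frac{|h|^2}{w}=\tr(AI_w^{-1}A^\top)\le\Big(1+\frac2\nu\Big)\Var(g).
\]
The right side also bounds $\|h\|^2$. Substituting in \eqref{eq:mse} gives \eqref{eq:crossover}. \qed

\subsection{Proof of Corollary~\ref{cor:cw}}

The normalizing constant of $\exp(M^2/N)$ is at least $2e^N$, so
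\[
p(|M|=1)\le\frac{2^Ne^{1/N}}{2e^N}\le(2/e)^N .
\]
Take $v(i,x_{-i})=\sign(M-x_i)$, with $\sign0=0$, and $b=\sign M-Kv$. Then $u=\sign M$ and
\[
b^2+\tfrac12\Gamma(v)\le\frac1N\sum_i\big(\sign(M-x_i)-\sign M\big)^2\le\mathbf 1\{|M|=1\}.
\]
Every noise on a finite space belongs to $\Q$. Using multiples of $(b,v)$ in \eqref{eq:Vquad} gives, for every centred $h$,
\begin{equation}\label{eq:cut}
V_q(h)\ge\frac{(\E[h\sign M])^2}{q(|M|=1)} .
\end{equation}

In (a), $g=M/\E M^2$, so $\E[g\sign M]=\E|g|$. Both noises have $q(|M|=1)\le p(|M|=1)$, because $\E|M|\ge1$. Combine \eqref{eq:cut} with \eqref{eq:stab0} and \eqref{eq:price}.

In (b), every influence function is centred and has $\E[h\sign M]=1$. The score takes two values, each with probability $\frac12$, so $q\le2p$. Hence $T\cdot\MSE\ge V_q(h)\ge\frac12(e/2)^N$. The upper bound is \eqref{eq:crossover} with $\nu=1$, $T=2T_d$ and $\Var(g)=1$. \qed

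\section{Taking the Limit of Small Steps}\label{app:transport}

Let $\varphi_t$ be the centred Gaussian density with covariance $t$ times the identity, and let $\mu=pg$. We use two pointwise inequalities:
\begin{equation}\label{eq:gauss}
\eta\,|\nabla Kv|^2\le\Gamma(v)\quad(v\text{ bounded}),\qquad
\Gamma(\phi)\le\eta\,K|\nabla\phi|^2\quad(\phi\in C_c^\infty).
\end{equation}
The first is Bessel's inequality, since $\nabla Kv(x)=\eta^{-1/2}\E[v(x+\sqrt\eta\zeta)\zeta^\top]$. The second is the Gaussian Poincar\'e inequality.

If $p$ has Poincar\'e constant $C_P$, the first inequality gives
\[
\Var_{pK}(v)=\E\Gamma(v)+\Var(Kv)\le(1+C_P/\eta)\,\E\Gamma(v)
\]
for bounded $v$. Assumption~\ref{as:gap} follows by density.

\subsection{Proof of Theorem~\ref{th:transport}}

\paragraph{Flows and smoothing}
The measure $F=\E\int_0^1g(X)X^\top\delta_{tX}\,dt$, where $\delta_{tX}$ is a Dirac mass, is a flow for $\mu$ because $\E g=0$. Its mass is at most $\E[|g||X|]$, so $W<\infty$. Since $\mu\ne0$, \eqref{eq:flow} gives $W>0$.

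By the heat equation, $N_t=\frac12\int_0^t\nabla(\mu*\varphi_s)\,ds$ is a flow for $\mu-\mu*\varphi_t$. Since $\|\nabla\varphi_s\|_{L^1}\le\sqrt{N/s}$,
\begin{equation}\label{eq:heat}
\|N_t\|_{L^1}\le\sqrt{Nt}\;\E|g| .
\end{equation}
If $F$ is a flow for $\mu$, so is the integrable function $F*\varphi_t+N_t$. Letting $t\to0$ shows that $W$ is also the infimum over flows in $L^1$.

\paragraph{Upper bound}
Let $F\in L^1$ be a flow for $\mu$. A cutoff argument extends \eqref{eq:flow} to smooth bounded functions with bounded gradient, and in particular to $Kv$ for bounded $v$. By \eqref{eq:gauss},
\[
2\E[g\cdot Kv]-\tfrac12\E_q\Gamma(v)\le\int\Big(2F:\nabla Kv-\frac\eta2\,q\,|\nabla Kv|^2\Big)\le\frac2\eta\int\frac{|F|^2}{q}.
\]
Lemma~\ref{lem:var} therefore gives
\begin{equation}\label{eq:flowupper}
V_q(g)\le\int\frac{|\mu|^2+2|F|^2/\eta}{q}.
\end{equation}
The infimum of the right side over $q$ is $\big(\int\sqrt{|\mu|^2+2|F|^2/\eta}\big)^2$. Taking the infimum over $F$ yields
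\[
\sqrt{\eta\V_0/2}\le W+\sqrt{\eta/2}\;\E|g| .
\]

\paragraph{Lower bound}
Let $V_q(g)<\infty$ and put $\tilde q=q*\varphi_\eta$. Use multiples of $\phi\in C_c^\infty$ in \eqref{eq:var}, together with \eqref{eq:gauss}, to get
\[
\Big(\int\phi\cdot(\mu*\varphi_\eta)\Big)^2\le\frac{\eta V_q(g)}2\int|\nabla\phi|^2\,\tilde q .
\]
By the Riesz representation theorem, there is a matrix field $B$ such that
\begin{equation}\label{eq:riesz}
B\tilde q\text{ is a flow for }\mu*\varphi_\eta,\qquad \int|B|^2\tilde q\le\frac{\eta V_q(g)}{2}.
\end{equation}
Then $B\tilde q+N_\eta$ is a flow for $\mu$. By \eqref{eq:heat},
\begin{equation}\label{eq:chain}
W-\sqrt{N\eta}\;\E|g|\le\int|B|\tilde q\le\Big(\int|B|^2\tilde q\Big)^{1/2}\le\sqrt{\eta V_q(g)/2}.
\end{equation}
Taking the infimum over $q$ completes the proof of the stated inequality.

\paragraph{Convergence of the noise}
We have $\V_0\le V_{q_\eta}(g)\le\Delta_\infty(q_\eta)$, so for $q=q_\eta$ every term of \eqref{eq:chain} tends to $W$. Consequently $\int(|B_\eta|-W)^2\tilde q_\eta\to0$. With $F_\eta=B_\eta\tilde q_\eta$, this gives
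\[
\big\||F_\eta|-W\tilde q_\eta\big\|_{L^1}\to0 .
\]
The masses of $F_\eta$ are bounded. Along a subsequence, $F_\eta\to F$ and $|F_\eta|\to\sigma$ vaguely, with $|F|\le\sigma$ and $\sigma(\R^N)\le W$. Passing to the limit in \eqref{eq:flow} shows that $F$ is a flow for $\mu$, so $|F|(\R^N)\ge W$.

It follows that $F$ is minimal, that $\sigma=|F|$, and that no mass escapes to infinity. Hence $\tilde q_\eta\to|F|/W$ weakly. The same holds for $q_\eta$, since the two laws differ by adding a Gaussian vector of vanishing variance. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

On $\R$, two flows for the same function differ by a finite measure with zero derivative, so they coincide. Here $\mu=-p'$, the flow is $F=p$, and $W=1$. Theorem~\ref{th:transport} gives $\V_0\sim2/\eta$. By \eqref{eq:loglimit} and \eqref{eq:flowupper},
\[
\V_0\le\Delta_\infty(p)=V_p(g)\le1+2/\eta ,
\]
which proves the first claim.

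For $q\propto|x|p$, uniqueness of the flow in \eqref{eq:riesz} gives
\[
\frac{\eta\,\Delta_\infty(q)}2\ge\frac{\eta V_q(g)}{2}\ge\int\frac{(p*\varphi_\eta)^2}{q*\varphi_\eta}.
\]
By Fatou's lemma, the limit inferior of the right side is at least $\int p^2/q$. This is a positive multiple of $\int p(x)/|x|\,dx=\infty$. \qed

\end{document}
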